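\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nm}{\mathrel|\joinrel\sim}
\newcommand{\nnm}{\mathrel|\joinrel\nsim}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bW}{\mathbf W}
\newcommand{\bR}{\mathbf R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}

\title{A Classification of the Nondegenerate Preferential Reasoning Systems with Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic has \emph{Craig interpolation} if each of its entailments can be routed through the symbols that the premise and the conclusion share. We ask which systems of nonmonotonic reasoning have this property, when premises and conclusions are Boolean combinations of conditional assertions. We consider all extensions of the preferential system $\bP$ by schematic postulates, Horn or not. We set aside only the degenerate ones, which deny that exceptions can have exceptions. Continuum many systems remain, and we prove that exactly eleven of them have interpolation, up to adding the postulate $\top\nnm\bot$. The list is the same for assertions between propositional formulae and between first-order sentences. Only one system strictly between preferential and rational inference is on it. We also show that interpolation of this kind holds for propositional parallel circumscription and prerequisite-free normal defaults, and fails for prerequisite-free semi-normal defaults.
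\end{abstract}

\section{Introduction}

By Craig's theorem \cite{Craig}, two classical theories interact only through their common language. Amir \cite{Amir} looked for the same phenomenon in nonmonotonic reasoning, with the aim of decomposing inference. He proved interpolation theorems for circumscription, default logic and logic programs. Several of them need side conditions, or let the interpolant mention the minimized symbols or the symbols of the defaults. He suggested that better theorems might hold for entailment \emph{between} two nonmonotonic theories. He also asked about priorities, prerequisite-free semi-normal defaults, and finite interpolants in first-order logic (FOL).

Amir left entailment between theories undefined. We describe a theory by the inferences $\alpha\nm\beta$ that it does and does not sanction, and we use the entailment between such descriptions that comes with the framework of Kraus, Lehmann and Magidor \cite{KLM}. Their system $\bP$ has been strengthened by many postulates, such as rational monotony, disjunctive rationality and negation rationality. So we can ask the question for all these systems at once: which postulates give a logic with interpolation?

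Our main theorem (Theorem~\ref{thm:main}) answers this for every \emph{nondegenerate} extension of $\bP$. Nondegeneracy only means that the usual example about birds and penguins is consistent with the existence of a flying penguin. Up to the postulate $\top\nnm\bot$, the nondegenerate systems with interpolation are the following eleven.
\[
\begin{array}{l|ccc}
\text{number of most normal worlds} & \text{any} & \le 2 & \le 1\\ \hline
\text{preferential} & \bP & \bP_2 & \bP_1\\
\text{weakly rational} & \bW & \bW_2 & (\bW_1=\bP_1)\\
\text{rational} & \bR & \bR_2 & \bR_1\\
\text{quasi-linear} & \bQ & \bQ_2 & \bQ_1
\end{array}
\]
The theorem holds also when $\alpha,\beta$ are first-order sentences, and the interpolants are then finite. Most of the listed systems were introduced long ago for unrelated reasons. The main content of the theorem is that no other postulates, known or not, can add a nondegenerate system to the list. For example, there are continuum many systems strictly between $\bP$ and $\bR$, and only $\bW$ has interpolation.

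We draw conclusions for concrete propositional formalisms as well. The logic of parallel circumscription has interpolation. For circumscription with linearly ordered priorities, interpolation holds if no atom is fixed or if the number of fixed atoms is unrestricted, and it fails under every positive bound on that number. In default logic it holds for prerequisite-free normal defaults, and fails as soon as prerequisite-free semi-normal defaults are allowed.

Our model for the main theorem is Maksimova's classification of the seven consistent superintuitionistic logics with interpolation \cite{Mak}. Her corresponding classification above S4 was recently completed in \cite{SV}. We use her method of reducing interpolation to amalgamation. Earlier work on nonmonotonic interpolation treats particular semantics, and mostly concerns a formula that interpolates a single inference $\alpha\nm\beta$. Gabbay and Schlechta \cite{GS} give conditions on a preference relation under which such formulae exist. Gabbay, Pearce and Valverde \cite{GPV} treat equilibrium logic, and \cite{JKK} surveys interpolation in knowledge representation. We know of no earlier classification of nonmonotonic systems by interpolation. Our results concern entailment between descriptions of theories, and do not settle Amir's questions in their single-inference form.

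\section{Logical Preliminaries}

The underlying logic is propositional logic or FOL. In FOL, ``formula'' means sentence, and propositional atoms are nullary predicates. There are infinitely many atoms, and $\top,\bot$ belong to every language. $L(\cdot)$ is the set of nonlogical symbols of an expression.

\begin{theorem}[\cite{Craig}]
If $\alpha\models\beta$, then $\alpha\models\gamma$ and $\gamma\models\beta$ for some formula $\gamma$ with $L(\gamma)\subseteq L(\alpha)\cap L(\beta)$.
\end{theorem}

An \emph{assertion} is an expression $\alpha\nm\beta$, where $\alpha,\beta$ are formulae. Its negation is written $\alpha\nnm\beta$. A \emph{specification} is a finite Boolean combination of assertions. Thus assertions are not nested, and we do not quantify into them. Every binary relation on formulae makes each specification true or false.

A \emph{postulate} is a propositional specification read as a schema. Its instances are obtained by substituting formulae for atoms. (Rules with a side condition such as ``$\alpha$ is classically consistent'' are not postulates in this sense.)

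\section{Preferential Systems}

\subsection{Extensions of System P: Overview}

A relation $\nm$ is \emph{preferential} \cite{KLM} if $\alpha\nm\alpha$ always holds, antecedents may be replaced by equivalent formulae, consequents may be weakened, and the following rules hold:
\[
\frac{\alpha\nm\beta\quad\alpha\nm\gamma}{\alpha\nm\beta\land\gamma}\qquad
\frac{\alpha\nm\gamma\quad\beta\nm\gamma}{\alpha\lor\beta\nm\gamma}\qquad
\frac{\alpha\nm\beta\quad\alpha\nm\gamma}{\alpha\land\beta\nm\gamma}.
\]

\begin{theorem}[{\cite{KLM}; see \cite[Theorem 1]{LM}}]\label{thm:klm}
A relation on the formulae over finitely many atoms is preferential iff there is a finite partially ordered set of states, labeled by valuations, such that $\alpha\nm\beta$ holds exactly when all the minimal $\alpha$-states satisfy $\beta$.
\end{theorem}

\begin{definition}
A \emph{system} $\bS$ is a set of postulates. An \emph{$\bS$-relation} is a preferential relation that satisfies all their instances. We write $\Phi\models_\bS\Psi$ if every $\bS$-relation that satisfies $\Phi$ satisfies $\Psi$, and we identify systems with the same $\models_\bS$. The system has \emph{interpolation} if, whenever $\Phi\models_\bS\Psi$, there is a specification $\Theta$ with
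\[
L(\Theta)\subseteq L(\Phi)\cap L(\Psi),\qquad \Phi\models_\bS\Theta,\qquad \Theta\models_\bS\Psi.
\]
\end{definition}

We need weak rational monotony, rational monotony, weak determinacy, and two postulates that bound the number of most normal worlds:
\[
\begin{array}{ll}
\text{(WRM)} & (\top\nm\beta)\land(\top\nnm\neg\alpha)\to(\alpha\nm\beta)\\
\text{(RM)} & (\alpha\nm\beta)\land(\alpha\nnm\neg\gamma)\to(\alpha\land\gamma\nm\beta)\\
\text{(WD)} & (\top\nm\neg\alpha)\to(\alpha\nm\beta)\lor(\alpha\nm\neg\beta)\\
(\text{N}_1) & (\top\nm\alpha)\lor(\top\nm\neg\alpha)\\
(\text{N}_2) & (\top\nm\alpha)\lor(\top\nm\neg\alpha\lor\beta)\lor(\top\nm\neg\alpha\lor\neg\beta).
\end{array}
\]
Let $\bP=\emptyset$, $\bW=\{\text{WRM}\}$, $\bR=\{\text{RM}\}$ and $\bQ=\{\text{RM},\text{WD}\}$. A subscript $n\in\{1,2\}$ adds $\text{N}_n$, and the subscript $\infty$ adds nothing. Here $\bR$ is the rational system of \cite{LM}. The systems $\bQ$ and $\bQ_2$ correspond to the quasi-linear and almost linear models of \cite{BMP}. The systems $\bR_1$ and $\bQ_1$ correspond to the centered orderings of Lewis \cite{Lewis} and the linear orderings of Stalnaker \cite{Sta}.

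A system is \emph{degenerate} if it entails that exceptions have no exceptions:
\begin{equation}\label{eq:deg}
(\top\nm\neg\alpha)\land(\alpha\nm\beta)\to(\alpha\land\neg\beta\nm\bot).
\end{equation}

\begin{theorem}[Classification]\label{thm:main}
Let the underlying logic be propositional logic or FOL. A nondegenerate system has interpolation iff it is one of
\[
\bP,\ \bP_2,\ \bP_1,\quad \bW,\ \bW_2,\quad \bR,\ \bR_2,\ \bR_1,\quad \bQ,\ \bQ_2,\ \bQ_1,
\]
or results from one of these by adding $\top\nnm\bot$. The eleven systems are distinct.
\end{theorem}

The proof takes the next three subsections.

\subsection{Model Theory}

We represent preference by families of linear orders, as in choice theory \cite{AM}. A \emph{listing} of a finite set $X$ is a finite word over $X$ in which every point occurs at least once.

\begin{definition}
A nonempty set $\Omega$ of listings of $X$ \emph{generates} the \emph{frame} $(X,\mu)$, where $\mu(\emptyset)=\emptyset$ and, for nonempty $A\subseteq X$,
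\[
\mu(A)=\{\text{the first letter of $\omega$ that lies in $A$}\ :\ \omega\in\Omega\}.
\]
A \emph{model} on the frame labels each point by a valuation (in FOL, a structure). It satisfies $\alpha\nm\beta$ if $\mu([\alpha])\subseteq[\beta]$, where $[\alpha]$ is the set of points whose labels satisfy $\alpha$.
\end{definition}

We denote a frame by its set of points, and identify isomorphic frames. The empty frame is allowed. A listing is \emph{admissible} if its first letter in $A$ belongs to $\mu(A)$ for every nonempty $A$. The admissible listings generate the frame.

\paragraph{Precedence.}
\emph{Blocks} are pairwise disjoint nonempty sets of points. We write $x$ for the block $\{x\}$. For blocks $A,B$, we write $A\prec B$ if $\mu(A\cup B)\subseteq A$. This means that every admissible listing meets $A$ before it meets $B$, so $\prec$ is transitive. We say that $A$ \emph{can precede} $B$ if $B\not\prec A$. We write $A\parallel B$ if each can precede the other.

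The points of $N(X)=\mu(X)$ are \emph{normal}, and the others are \emph{exceptional}. A set is exceptional if all its points are. Restricting $\mu$ to the subsets of a set of points gives a frame on that set. The restriction to $X\setminus N(X)$ is the \emph{exceptional part} of $X$.

\paragraph{Quotients.}
A surjection $f:Z\to X$ between frames is a \emph{quotient map} if
\[
\mu_X(A)=f(\mu_Z(f^{-1}(A)))\quad\text{for all }A\subseteq X.
\]
Equivalently, $X$ is generated by the images under $f$ of the admissible listings of $Z$. So merging the blocks of any partition of $Z$ gives a quotient. For blocks $A_1,\dots,A_k$, the \emph{minor} $Z[A_1,\dots,A_k]$ is obtained by restricting to their union and merging each block into a point.

We use the same name for a subset of a quotient and for its preimage. This does not affect $\prec$, being exceptional, or containing a normal point.

\paragraph{Special frames.}
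The \emph{free} frame $F_k$ has $k$ points and $\mu(A)=A$. A frame is free iff all its points are normal. We write $1$ for $F_1$. A \emph{chain} is a frame generated by one listing, and its \emph{top} is its $\prec$-greatest point. A frame is \emph{ranked} if there is a real-valued rank function such that $\mu(A)$ consists of the points of least rank in $A$.

The \emph{sum} $X\oplus X'$ is generated by the words $\omega\omega'$, with $\omega,\omega'$ admissible for $X,X'$. A frame is \emph{layered} if $x\prec y$ whenever $x$ is normal and $y$ is exceptional. The nonempty layered frames are the sums $F_b\oplus X$ with $b\ge1$. Note that merging a nonempty set $O\supseteq N(Z)$ into one point turns $Z$ into $1\oplus(Z\setminus O)$.

\paragraph{The frames of a system.}
Every model defines a preferential relation. Let $\K(\bS)$ be the class of frames in which the postulates of $\bS$ hold for all assignments of subsets to their atoms. All models on these frames define $\bS$-relations. The class is closed under quotients, because assignments can be pulled back.

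WRM says that $\mu(A)\subseteq N(X)$ whenever $A$ meets $N(X)$, so it defines the layered frames. RM defines the ranked frames \cite{LM}. WD says that the exceptional part is a chain. $\text{N}_n$ says that $|N(X)|\le n$, and $\top\nnm\bot$ excludes just the empty frame.

Postulate (\ref{eq:deg}) says that the exceptional part $X'$ of $X$ is free. If it is not, then the blocks $N(X)\prec\mu(X')\prec X'\setminus\mu(X')$ partition $X$. Hence
\[
\text{$\bS$ is nondegenerate iff $\K(\bS)$ contains the three-point chain.}
\]
This is also equivalent to the satisfiability in $\K(\bS)$ of the penguin specification
\[
(b\nm f)\land(p\nm b)\land(p\nm\neg f)\land(p\land f\nnm\bot).
\]
Indeed, that specification has a model on the three-point chain, and its models violate (\ref{eq:deg}) with $\alpha=p$ and $\beta=\neg f$.

Suppose that the points of a frame $X$ are labeled by distinct valuations of finitely many atoms. Up to equivalence there are finitely many assertions over these atoms. Let $\chi_X$ be the conjunction of the true ones and the negations of the false ones. These assertions record which valuations occur in $X$ and all the inclusions $\mu(A)\subseteq B$. Thus a model on a frame $Z$ satisfies $\chi_X$ iff reading off these atoms is a quotient map from $Z$ onto $X$.

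Our first lemma shows that a system is determined by its frames.

\begin{lemma}\label{lem:complete}
If some $\bS$-relation satisfies $\Phi$, then $\Phi$ has a model on a frame in $\K(\bS)$.
\end{lemma}

\begin{proof}
Let $\sigma_1,\dots,\sigma_k$ be the antecedents and consequents in $\Phi$. For a formula $\alpha$ over atoms $p_1,\dots,p_k$, let $\alpha^*$ result from substituting $\sigma_i$ for $p_i$. The relation $\{(\alpha,\beta):\alpha^*\nm\beta^*\}$ is preferential and satisfies all instances of $\bS$ over these atoms.

Represent it by Theorem~\ref{thm:klm}, and let $X$ be the set of labels of states. Each linear extension of the order on states gives a listing of $X$. A state is minimal in a set iff it comes first in that set in some linear extension. So the frame generated by these listings defines the same relation. Every subset of $X$ is definable, and hence $X\in\K(\bS)$.

For $x\in X$, let $\kappa_x$ be the conjunction of literals that describes $x$. Then $\kappa_x^*\nnm\bot$, so $\kappa_x^*$ is consistent. Labeling each $x$ by a model of $\kappa_x^*$ gives a model of $\Phi$.
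\end{proof}

An \emph{amalgam} of quotient maps $f_i:X_i\to Y$ ($i=1,2$) is a frame $Z$ with quotient maps $g_i:Z\to X_i$ such that $f_1g_1=f_2g_2$. A class has \emph{amalgamation} if any two such maps between its members have an amalgam in the class. The next lemma is the usual link with interpolation, adapted to our setting.

\begin{lemma}\label{lem:amalg}
For either underlying logic, $\bS$ has interpolation iff $\K(\bS)$ has amalgamation.
\end{lemma}

\begin{proof}
Assume interpolation, and let $f_i:X_i\to Y$ be given. Label $Y$ injectively by valuations of a finite set $L_0$ of atoms. Label $X_i$ injectively by valuations of a finite set $L_i$, where $L_1\cap L_2=L_0$ and the label of $x$ extends that of $f_i(x)$. In FOL, regard valuations as structures with a one-element universe.

The models on $X_1$ and $X_2$ agree with $Y$ on all specifications over $L_0$. So $\chi_{X_1}$ and $\neg\chi_{X_2}$ have no interpolant, and therefore $\chi_{X_1}\not\models_\bS\neg\chi_{X_2}$. By Lemma~\ref{lem:complete}, $\chi_{X_1}\land\chi_{X_2}$ has a model on some $Z\in\K(\bS)$. Reading off $L_1$ and $L_2$ makes $Z$ an amalgam.

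Conversely, assume amalgamation and let $\Phi_1\models_\bS\neg\Phi_2$. A \emph{$\Phi_i$-type} is a conjunction that chooses $\sigma$ or $\neg\sigma$ for each antecedent or consequent $\sigma$ in $\Phi_i$. For each $\Phi_1$-type $\tau_1$ and $\Phi_2$-type $\tau_2$ with $\tau_1\models\neg\tau_2$, choose a classical interpolant. Let $\Gamma$ be the finite set of these interpolants.

The \emph{diagram} of a model is the specification that records the truth values of all assertions between Boolean combinations of $\Gamma$, taken up to equivalence. There are finitely many diagrams. Let $\Theta$ be the disjunction of the diagrams of the models of $\Phi_1$ on frames in $\K(\bS)$. It uses only common symbols, and $\Phi_1\models_\bS\Theta$ by Lemma~\ref{lem:complete}.

Suppose that $\Theta\not\models_\bS\neg\Phi_2$. Then $\Phi_1,\Phi_2$ have models with the same diagram, on frames $X_1,X_2\in\K(\bS)$. Sending each point to the set of members of $\Gamma$ true at it gives quotient maps onto one and the same frame. Let $Z\in\K(\bS)$ be an amalgam. For $z\in Z$, let $\tau_i$ be the $\Phi_i$-type true at $g_i(z)$. The points $g_1(z),g_2(z)$ agree on $\Gamma$, so $\tau_1\land\tau_2$ is consistent. Label $z$ by a model of it. This gives a model of $\Phi_1\land\Phi_2$, a contradiction.
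\end{proof}

\subsection{Interpolation in the Eleven Systems}

We begin with the easier half of the classification.

\begin{lemma}\label{lem:positive}
For $n\in\{1,2,\infty\}$, each of the classes $\K(\bP_n)$, $\K(\bW_n)$, $\K(\bR_n)$, $\K(\bQ_n)$ has amalgamation.
\end{lemma}

\begin{proof}
Let $f_i:X_i\to Y$ be quotient maps in the class. We may assume $Y\ne\emptyset$. All our amalgams have the point set
\[
Z=\{(x_1,x_2)\in X_1\times X_2: f_1(x_1)=f_2(x_2)\},
\]
with the two projections as maps. Call two listings \emph{equivalent} if their first occurrences come in the same order. Admissible listings $\omega_1,\omega_2$ of $X_1,X_2$ \emph{match} if their images in $Y$ are equivalent. Note that a listing is admissible if it is a concatenation of prefixes of admissible listings.

Every admissible $\omega_1$ has a match. To see this, let $y_1,\dots,y_m$ be the first occurrences in its image, in order. Then $y_j\in\mu(\{y_j,\dots,y_m\})$. So some admissible listing of $X_2$ has a prefix $u_j$ whose last letter lies over $y_j$ and whose other letters lie over $y_1,\dots,y_{j-1}$. The word $u_1\cdots u_m$, followed by any admissible listing, matches $\omega_1$. Likewise, every admissible $\omega_2$ has a match.

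Given matching $\omega_1,\omega_2$, let $s_i(y)$ be the first letter of $\omega_i$ over $y$. Cut $\omega_i$ into $m$ segments, the $j$th starting at the first occurrence of $s_i(y_j)$. Define a listing $\omega_1*\omega_2$ of $Z$ as follows. For $j=1,\dots,m$, write $(x,s_2(f_1(x)))$ for the letters $x$ of the $j$th segment of $\omega_1$, and then $(s_1(f_2(x)),x)$ for the letters $x$ of the $j$th segment of $\omega_2$. Finish by listing all of $Z$. The $j$th segments lie over $y_1,\dots,y_j$, so the $i$th projection of $\omega_1*\omega_2$ is equivalent to $\omega_i$. Hence the listings $\omega_1*\omega_2$ generate an amalgam. This settles $\bP$.

Choose $N\subseteq Z\cap(N(X_1)\times N(X_2))$ that projects onto both factors and has at most $n$ elements. This is possible because $f_i(N(X_i))=N(Y)$. For $n\in\{1,\infty\}$, take the whole intersection. For $n=2$, either both maps $N(X_i)\to N(Y)$ are bijections and the same choice works, or $N(Y)$ is one point and two pairs suffice.

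For $\bP_n$, keep only the listings $\omega_1*\omega_2$ that begin in $N$. Every admissible $\omega_1$ is still used: if it begins with $x_1$, choose $(x_1,x_2)\in N$ and put $x_2$ in front of a match. The same holds for $\omega_2$. We get an amalgam with at most $n$ normal points.

In the other cases $X_1,X_2$ are layered. Suppose that $Z^\circ$ is a frame on $Z$ whose $i$th projection agrees with $X_i$ on the exceptional subsets of $X_i$, for $i=1,2$. Then the sum of the free frame on $N$ and the restriction of $Z^\circ$ to $Z\setminus N$ is an amalgam. For $\bW_n$, let $Z^\circ$ be the amalgam constructed for $\bP$. For $\bQ_n$, let it be the chain generated by any one listing $\omega_1*\omega_2$.

For $\bR_n$, let $r_i$ be a rank function of $X_i$. The two functions $y\mapsto\min r_i(f_i^{-1}(y))$ order $Y$ in the same way. After an increasing rescaling of $r_2$ they are equal. Rank $Z^\circ$ by $\max(r_1(x_1),r_2(x_2))$. The least rank of a pair with $i$th coordinate $x$ is then $r_i(x)$, as required.
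\end{proof}

\subsection{Failure of Interpolation in the Other Nondegenerate Systems}

Throughout this subsection, $\K$ is a class of nonempty frames that is closed under quotients, has amalgamation, and contains the three-point chain. We first determine the class
\[
\E=\{X: 1\oplus X\in\K\},
\]
and then determine how exceptional points can be related to normal ones.

Merging a point into the bottom of $1\oplus X$ has the effect of deleting it. Our next lemma uses this to turn amalgamation into a way of adding new points.

\begin{lemma}[Extension]\label{lem:ext}
\begin{enumerate}
\item $\E$ is closed under minors and contains the exceptional part of every frame in $\K$.
\item If $X\in\E$, then $1\oplus X\in\E$. In particular, $\E$ contains all chains.
\item Let $A_1,\dots,A_k$ be blocks in $Z\in\E$. Let $H\in\E$ have points $h_1,\dots,h_k,e_1,\dots,e_m$, with $H[h_1,\dots,h_k]=Z[A_1,\dots,A_k]$. Then some $Z'\in\E$, consisting of $Z$ and new points $e_1,\dots,e_m$, restricts to $Z$ and satisfies $Z'[A_1,\dots,A_k,e_1,\dots,e_m]=H$.
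\end{enumerate}
\end{lemma}

\begin{proof}
1. To get a minor of $X$, merge each block in $1\oplus X$, and merge the unused points into the bottom. To get the exceptional part of a frame, merge its normal points.

2. We may assume $X\ne\emptyset$. Map $1\oplus X$ onto the two-point chain by merging $X$. Map the chain $o\prec o'\prec t$ onto it by merging $o,o'$. An amalgam is partitioned by $o$, $o'$ and the points of $X$, with $o\prec o'\prec X$. The corresponding quotient is $1\oplus1\oplus X$.

3. Let $Y=Z[A_1,\dots,A_k]$. By part 2, $\K$ contains $o\oplus o'\oplus Z$ and $o\oplus o'\oplus H$. Map both onto $o\oplus o'\oplus Y$, sending $A_i$ and $h_i$ to the $i$th point of $Y$. Send the remaining points of $Z$ to $o$, and send $e_1,\dots,e_m$ to $o'$. These are quotient maps.

In an amalgam, the blocks $e_j$ lie over $o'$ and the points of $Z$ do not. So all these blocks are disjoint. They are exceptional, so the minor $Z'$ that they form is in $\E$ by part 1. The sets $A_i$ and $h_i$ coincide in the amalgam, so $Z'$ is as required.
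\end{proof}

When we apply part 3, we say that we \emph{extend $Z$ by $H$}. Let $J$ be the frame generated by $abc$ and $cab$. In it, $a\prec b$, $c\parallel a$ and $c\parallel b$. We show that $J$ is the only obstacle to rankedness in $\E$.

\begin{lemma}\label{lem:J}
If $J\notin\E$, then every frame in $\E$ is ranked.
\end{lemma}

\begin{proof}
Any three blocks in a frame of $\E$ satisfy
\begin{equation}\label{eq:mod}
A\prec B\quad\Longrightarrow\quad A\prec C\ \text{ or }\ C\prec B.
\end{equation}
Otherwise the orders $CAB$ and $ABC$ both occur, the only other possible order is $ACB$, and the minor is $J$.

So for $Z\in\E$ there is a function $r$ on points with $x\prec y$ iff $r(x)<r(y)$. Each $\mu(A)$ consists of points of least rank in $A$. Suppose that a point $x$ of least rank in $A$ is missing from $\mu(A)$. Choose a minimal $U\subseteq A\setminus\{x\}$ with $U\prec x$. It has at least two points, so split it into blocks $U_1,U_2$. The point $x$ can precede each of them, but not their union. Hence $Z[U_1,x,U_2]$ is the frame $M$ generated by $axb$ and $bxa$, and $M\in\E$.

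Extend $M$, over the points $a,b$, by the copy of $M$ generated by $abe$ and $eba$. We get a point $e$ with $e\parallel a$ and $\{a,b\}\not\prec e$. Since $\{a,b\}\prec x$, (\ref{eq:mod}) gives $e\prec x$. A second use of (\ref{eq:mod}) gives $e\prec a$ or $a\prec x$. Both are false.
\end{proof}

Call $k\ge2$ disjoint chains in a frame \emph{independent} if the top of each can precede the union of the others. For a subset $A$ of their union, $\mu(A)$ then consists of the lowest point of $A$ in each chain that $A$ meets. Let $I(k,l)$ be the frame formed by $k$ independent chains of $l$ points each.

\begin{lemma}\label{lem:chains}
Let $k\ge2$. If $J,F_k\in\E$, then $\E$ contains every frame generated by $k$ listings.
\end{lemma}

\begin{proof}
The frame $F_k$ consists of $k$ independent one-point chains. Given $k$ independent chains in a frame of $\E$, let $t$ be the top of one and $B$ the union of the others. Then $t\parallel B$. Extend by $J$ to get a new point $e$ with $t\prec e$ and $e\parallel B$. The top of any other chain can precede all the old points outside its chain. When it does, it precedes $t$, and hence $e$. So the lengthened chains are independent. It follows that $I(k,l)\in\E$ for all $l$.

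Let $X$ be generated by $\omega_1,\dots,\omega_k$, written without repeated letters. Send the $h$th point of the $i$th chain of $I(k,|X|)$ to the $h$th letter of $\omega_i$. By the description of $\mu$ above, this is a quotient map onto $X$.
\end{proof}

The following lemma is the central step. The frame $J$ provides only two independent points, and we must force a third.

\begin{lemma}\label{lem:all}
If $J\in\E$, then $\E$ contains all frames.
\end{lemma}

\begin{proof}
The frame $F_2$ is a minor of $J$. By Lemma~\ref{lem:chains}, $\E$ contains all frames generated by two listings.

Suppose that $F_3\notin\E$. Consider the two frames generated by
\[
\{pxqrs,\ qpsxr\}\qquad\text{and}\qquad\{pyqsr,\ qprys\}.
\]
Both restrict on $\{p,q,r,s\}$ to the sum of the free frames on $\{p,q\}$ and $\{r,s\}$. Extend the first by the second. The result satisfies
\[
\begin{array}{llll}
p\prec x\prec r, & q\prec r, & x\parallel q, & x\parallel s,\\
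p\prec y\prec s, & q\prec s, & y\parallel q, & y\parallel r.
\end{array}
\]
Now $x\prec y$ would give $x\prec s$, and $y\prec x$ would give $y\prec r$. So $x\parallel y$.

Since $q$ can precede $p$, we have $q\in\mu(\{q,x,y\})$. The restriction to $\{q,x,y\}$ is not free. The displayed facts are symmetric under exchanging $x$ with $y$ and $r$ with $s$, so we may assume $x\notin\mu(\{q,x,y\})$. Then this restriction is generated by $qxy$ and $yxq$.

Over $q,x,y$, extend by the frame generated by $\{qxuy,\ yxqu\}$, and then by the frame generated by $\{yxvq,\ qxyv\}$. We obtain:
\begin{itemize}
\item $s$ can precede $x$, while $x\prec u$ and $x\prec v$;
\item $u$ can precede $y$, while $y\prec s$ and $y\prec v$;
\item $v$ can precede $q$, while $q\prec s$ and $q\prec u$.
\end{itemize}
So each of $s,u,v$ can precede the union of the other two, and they form $F_3$. This contradiction shows that $F_3\in\E$. By Lemma~\ref{lem:chains}, $\E$ contains all frames generated by three listings.

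Next, let $F_k\in\E$ have points $c_1,\dots,c_k$, with $k\ge3$. Over the blocks $b=\{c_1,\dots,c_{k-1}\}$ and $c=c_k$, extend it by the frame generated by
\[
bcuv,\qquad cubv,\qquad cvbu.
\]
Then $u$ can precede $b\cup\{v\}$, and $v$ can precede $b\cup\{u\}$. For $i<k$, the point $c_i$ can precede all the other $c_j$ together. When it does, it precedes $u$ and $v$, because $c_k\prec u$ and $c_k\prec v$. Hence $c_1,\dots,c_{k-1},u,v$ form $F_{k+1}$. Thus $\E$ contains all free frames, and Lemma~\ref{lem:chains} completes the proof.
\end{proof}

\begin{corollary}[Trichotomy]\label{cor:tri}
$\E$ is the class of chains, the class of ranked frames, or the class of all frames.
\end{corollary}

\begin{proof}
If $\E$ omits some frame, then all its frames are ranked, by Lemmas~\ref{lem:J} and~\ref{lem:all}. It contains all chains. If it contains another frame, then it contains $F_2$. Extending by $F_2$ over a single point adds a new point of the same rank. Every ranked frame arises from a chain by such steps.
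\end{proof}

We turn to the normal points. Let $n$ be the supremum of $|N(X)|$ for $X\in\K$.

\begin{lemma}\label{lem:layered}
We have $n\in\{1,2,\infty\}$, and $F_b\in\K$ for all finite $b$ with $1\le b\le n$. If all frames in $\K$ are layered, then $\K$ consists exactly of the frames $F_b\oplus X$ with such $b$ and $X\in\E$.
\end{lemma}

\begin{proof}
A frame with at least $b$ normal points has $F_b$ as a quotient. Suppose $F_k\in\K$ with $k\ge3$. Map it onto $F_2$ once with fibers of sizes $k-1,1$, and once with fibers of sizes $1,k-1$. An amalgam has at least $2k-2>k$ normal points. So $n\ge3$ implies $n=\infty$.

Given $b$ and $X\in\E$, amalgamate $F_b$ and $o\oplus X$ over $1$. Partition the amalgam into the points of $X$ and the intersections of $o$ with the points of $F_b$. All normal points lie in $o$, so each of these $b$ intersections contains one. The quotient has $b$ normal points and exceptional part $X$. If it is layered, it is $F_b\oplus X$. The reverse inclusion follows from Lemma~\ref{lem:ext}(1).
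\end{proof}

It remains to treat classes with a frame that is not layered. The next two lemmas show that one such frame forces everything that the bound $n$ permits.

\begin{lemma}\label{lem:G}
Suppose that some frame in $\K$ is not layered. Then $\K$ contains a frame $G$ on points $a,b,a',b'$ such that $N(G)=\{a,a'\}$, $b$ can precede $\{a',b'\}$, and $b'$ can precede $\{a,b\}$. Moreover, $\E$ contains all frames.
\end{lemma}

\begin{proof}
Take a frame in which an exceptional point can precede a normal point $c$. There must be other normal points. Merge them into $a$, and merge the exceptional points into $b$. Then $b$ can precede $c$, and merging $a$ with $b$ gives $F_2$.

Amalgamate this frame with a copy on points $a',b',c'$, exchanging the two points of $F_2$ for the copy. In the amalgam, $c=a'\cup b'$ and $c'=a\cup b$. So the blocks $a,b,a',b'$ partition it, and the quotient is the required $G$.

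Map $G$ onto the two-point chain with blocks $\{a,a'\}\prec\{b,b'\}$. Map the chain $o\prec e\prec t$ onto it by merging $o,e$. In an amalgam, $e$ is an exceptional subset of $a\cup a'$, and $e\prec b\cup b'$. Suppose that the exceptional part of the amalgam is ranked. Then a point $z$ of least rank in $e$ satisfies $z\prec b\cup b'$. If $z\in a'$, then $a'\prec b$. If $z\in a$, then $a\prec b'$. Both are false in $G$. So $\E$ contains a frame that is not ranked, and Corollary~\ref{cor:tri} applies.
\end{proof}

\begin{lemma}\label{lem:nonlayered}
If some frame in $\K$ is not layered, then $n\in\{2,\infty\}$ and $\K$ contains every nonempty frame with at most $n$ normal points.
\end{lemma}

\begin{proof}
We have $n\ge2$ because $G\in\K$. Let $X$ be nonempty with at most $n$ normal points, and let $l=|X|$. Choose generating listings $\omega_{ij}$ ($i\le k$, $j\le m$), each of length $l$, such that $\omega_{i1},\dots,\omega_{im}$ begin with the same point $x_i$. Neither the listings nor the points $x_i$ need be distinct. If $n=2$, arrange that $k=2$. If $n=\infty$, arrange that $m=1$ and $k\ge2$. In both cases $F_k\in\K$.

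A \emph{fan} is a frame that consists of two normal points $a,c$ and $m$ disjoint exceptional chains of $l$ points each, such that the top of each chain can precede the union of $c$ and the other chains. We first find a fan in $\K$.

By Lemma~\ref{lem:G}, $Z_0=1\oplus I(2m,l)$ is in $\K$. Let $t_j$ be the top of its $j$th chain, and $B_j$ the union of the other chains. For $j=1,\dots,2m$, define $Z_j\in\K$ as follows. Map $Z_{j-1}$ onto $1\oplus F_2$, sending $t_j$ and $B_j$ to the two exceptional points and everything else to the bottom. Map $G$ onto the same frame by merging $a,a'$, with $b$ corresponding to $t_j$. Let $Z_j$ be an amalgam. In it, $t_j$ can precede $a'\cup B_j$, and $a'$ contains a normal point.

These facts persist in $Z_{2m}$. So for each $j$ this frame has a normal point $z_j$ such that $t_j$ can precede $\{z_j\}\cup B_j$. Some $m$ of the points $z_j$ coincide: this is trivial if $m=1$, and follows by counting if $n=2$. Call that point $c$. Keep the blocks of the corresponding $m$ chains, and merge everything else except $c$ into a point $a$. A listing in which a top precedes $c$ begins with a normal point other than $c$, so $a$ is normal. The quotient is a fan.

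Now start from $F_k$, with points $D_1,\dots,D_k$. For $i=1,\dots,k$, amalgamate the current frame with a fan over $F_2$, where $c$ corresponds to the complement of $D_i$ and the rest of the fan corresponds to $D_i$. This partitions $D_i$ into a block $a_i$ and the blocks of $m$ chains $C_{i1},\dots,C_{im}$. At the end, merge each of these blocks into a point. We get $Z\in\K$ in which each $a_i$ is normal, and the top of $C_{ij}$ can precede the complement of $\{a_i\}\cup C_{ij}$.

Define $f:Z\to X$ by sending $a_i$ to $x_i$, and the $h$th point of $C_{ij}$ to the $h$th letter of $\omega_{ij}$. We check that $f$ is a quotient map. Let $A\subseteq X$ be nonempty.

Take $z\in\mu_Z(f^{-1}(A))$. If $z=a_i$, then $f(z)$ is the first letter of $\omega_{i1}$. If $z\in C_{ij}$, then $z$ is the lowest point of $f^{-1}(A)$ in that chain, so $f(z)$ is the first letter of $\omega_{ij}$ in $A$. In both cases $f(z)\in\mu_X(A)$.

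Conversely, let $x$ be the first letter of $\omega_{ij}$ in $A$. If $x_i\in A$, then $x=x_i=f(a_i)$, and $a_i\in\mu_Z(f^{-1}(A))$ because $a_i$ is normal. Otherwise $a_i\notin f^{-1}(A)$. Take an admissible listing in which the top of $C_{ij}$ precedes the complement of $\{a_i\}\cup C_{ij}$. Its first letter in $f^{-1}(A)$ is the lowest such point of $C_{ij}$, and that point maps to $x$. Hence $X\in\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty frame has no quotient map to or from a nonempty frame, so its presence does not affect amalgamation. The listed systems therefore have interpolation, by Lemmas~\ref{lem:amalg} and~\ref{lem:positive}. They are nondegenerate because they hold in the three-point chain.

Conversely, let $\bS$ be nondegenerate and have interpolation. By Lemma~\ref{lem:amalg}, this subsection applies to the class $\K$ of its nonempty frames. If all of them are layered, Corollary~\ref{cor:tri} and Lemma~\ref{lem:layered} show that they are the nonempty frames of $\bQ_n$, $\bR_n$ or $\bW_n$. Otherwise, by Lemma~\ref{lem:nonlayered}, they are the nonempty frames of $\bP_2$ or $\bP$. By Lemma~\ref{lem:complete}, $\bS$ is that system, with or without $\top\nnm\bot$.

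Finally, $\bW_1=\bP_1$, since a frame with one normal point is layered. The frames $F_2$, $F_3$, $1\oplus F_2$, $1\oplus J$ and $J$ separate the eleven systems.
\end{proof}

The assumption of nondegeneracy cannot be dropped. For example, the free frames define monotonic inference, and they have amalgamation: take the free frame on the set $Z$ of Lemma~\ref{lem:positive}.

\subsection{Between Preferential and Rational Inference}

The best-known postulates between $\bP$ and $\bR$ are disjunctive rationality and its special case, negation rationality \cite{KLM,LM}:
\[
\begin{array}{ll}
\text{(DR)} & (\alpha\lor\beta\nm\gamma)\to(\alpha\nm\gamma)\lor(\beta\nm\gamma)\\
\text{(NR)} & (\alpha\nm\gamma)\to(\alpha\land\beta\nm\gamma)\lor(\alpha\land\neg\beta\nm\gamma).
\end{array}
\]

\begin{corollary}\label{cor:between}
There are continuum many systems strictly between $\bP$ and $\bR$, and $\bW$ is the only one with interpolation. In particular, the systems $\{\mathrm{DR}\}$ and $\{\mathrm{NR}\}$ lack interpolation.
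\end{corollary}

\begin{proof}
The only systems in Theorem~\ref{thm:main} that hold in all ranked frames are $\bP$, $\bW$ and $\bR$. Both DR and NR hold in all ranked frames and in $J$, which is not layered. Both fail in $1\oplus I(2,2)$: if its chains are $a\prec b$ and $c\prec d$, take $[\alpha]=\{a,b,c,d\}$, $[\beta]=\{b,c\}$ and $[\gamma]=\{a,c\}$ in NR. So neither system is one of the three.

For the count we use a standard antichain of paths with marked ends. For $k\ge4$, let $A_k$ have $k+2$ points, to which a function $u$ assigns the values $1,1,2,3,\dots,k-1,k,k$. Put
\[
\mu(A)=\{x\in A: u(x)\le\min u(A)+1\}.
\]
This frame is generated by the linear extensions of the partial order $u(x)+2\le u(y)$, and it is not ranked. Each of its quotients is isomorphic to a restriction, obtained by choosing a point of least value in each block. The graph of $\parallel$ on $A_k$ consists of two triangles joined by a path. No proper induced subgraph is connected and has two triangles. So $A_j$ is not a quotient of $A_k$ for $j\ne k$.

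For $U\subseteq\{4,5,\dots\}$, let $\bS_U$ consist of the postulates that hold in all ranked frames and in all $A_k$ with $k\in U$. Quotients of ranked frames are ranked, so $\neg\chi_{A_j}\in\bS_U$ iff $j\notin U$. Hence $A_j\in\K(\bS_U)$ iff $j\in U$, and these systems are distinct.
\end{proof}

The failure for DR is visible in a small example. Let
\[
\Phi=(p\nm q)\land(\neg(p\land q)\nnm\neg p),\qquad
\Phi'=(\neg p\nm r)\land(\neg(\neg p\land r)\nnm p).
\]
Together they give $\top\nm(p\land q)\lor(\neg p\land r)$. Applying DR to the tautology $\neg(p\land q)\lor\neg(\neg p\land r)$ contradicts one of the two negated assertions. So $\Phi$ entails $\neg\Phi'$. However, each of $\Phi,\Phi'$ has a model on $J$ whose quotient by the value of $p$ is $F_2$. No specification over $p$ separates these two models.

\section{Circumscription}

In this section the underlying logic is propositional. A circumscription \cite{McC,Lif} is given by a formula $T$, finitely many minimized atoms and finitely many fixed atoms. All other atoms vary. Two models of $T$ are compared only if they agree on the fixed atoms. \emph{Parallel} circumscription compares their sets of true minimized atoms by inclusion. Circumscription with \emph{linear priorities} has one minimized atom at each priority level, and compares these sets lexicographically.

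We put $\alpha\nm\beta$ if $\beta$ holds in all the minimal models of $T\land\alpha$. This relation is preferential. The \emph{logic} of a family of circumscriptions is the system of all postulates that hold for all their relations.

\begin{theorem}[Interpolation for Circumscription]\label{thm:circ}
The logic of parallel circumscription is $\bP$. For linear priorities, the logic is $\bR$ if no atom is fixed, and $\bP$ if the number of fixed atoms is unrestricted. These logics have interpolation. For every finite $k\ge1$, the logic of linear priorities with at most $k$ fixed atoms lacks interpolation.
\end{theorem}

\begin{proof}
Take a model over finitely many atoms whose frame is generated by listings $\omega_1,\dots,\omega_m$ of length $l$. Introduce new minimized atoms $p_1,\dots,p_l$ and $\lceil\log_2m\rceil$ new fixed atoms. Let $T$ say that, for some $i\le m$ and $h\le l$, the fixed atoms encode $i$, the true minimized atoms are $p_1,\dots,p_h$, and the old atoms agree with the label of the $h$th letter of $\omega_i$. Under either kind of circumscription, this defines the given relation on the old atoms. Both claims about $\bP$ follow.

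With linear priorities and no fixed atoms, the models of $T$ are ranked. Every ranked model is obtained, by using $p_1,\dots,p_h$ to encode the $h$th rank. So the logic is $\bR$.

Now allow at most $k\ge1$ fixed atoms. The frame $J$ has two generating listings, so it is a frame of this logic, as is the three-point chain. By Theorem~\ref{thm:main}, interpolation would force the logic to hold in every nonempty frame with at most two normal points. We show that it fails in $1\oplus I(2^k+1,2)$.

Let $a_i,b_i$ ($i\le2^k+1$) be distinct complete conjunctions of literals over some atoms. That frame has a model of the conjunction, over all $i$, of
\[
a_i\lor b_i\nm a_i\qquad\text{and}\qquad b_i\lor\bigvee_{j\ne i}a_j\nnm\neg b_i.
\]
Suppose that one of our circumscriptions satisfies an instance of this conjunction. The fixed atoms divide the models of $T$ into at most $2^k$ ranked components. For each $i$, the second condition gives a component with a $b_i$-model whose rank is at most that of every $a_j$-model in it, for $j\ne i$. The first condition gives an $a_i$-model of strictly smaller rank in the same component. So no two indices can use the same component, a contradiction. The negation of the conjunction is therefore a postulate of the logic.
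\end{proof}

\section{Default Logic}

\subsection{Reiter's Default Logic: Overview}

We consider finite propositional default theories $\langle W,D\rangle$ \cite{Reiter}. Each defines a relation: $\alpha\nm\beta$ iff $\beta$ belongs to every extension of $\langle W\cup\{\alpha\},D\rangle$. For a class $\mathcal D$ of theories, we write $\Phi\models_{\mathcal D}\Psi$ if every theory in $\mathcal D$ whose relation satisfies $\Phi$ also satisfies $\Psi$. Interpolation is defined as before. A prerequisite-free default is \emph{normal} if it has the form $\frac{:\,\delta}{\delta}$, and \emph{semi-normal} if it is normal or has the form $\frac{:\,\beta\land\delta}{\delta}$.

\subsection{Interpolation in Default Logic}

\begin{theorem}[Interpolation for Default Theories]
The class of prerequisite-free normal theories has interpolation. No class of default theories that contains all the prerequisite-free semi-normal theories has interpolation.
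\end{theorem}

\begin{proof}
For prerequisite-free normal defaults, $\alpha\nm\beta$ holds iff $\beta$ is true in all models of $W\cup\{\alpha\}$ that satisfy a maximal set of consequents \cite{Poole}. These relations are preferential. They include those of parallel circumscription: use $\frac{:\,\neg p}{\neg p}$ for a minimized atom, and both $\frac{:\,q}{q}$ and $\frac{:\,\neg q}{\neg q}$ for a fixed atom. By Lemma~\ref{lem:complete} and the construction in Theorem~\ref{thm:circ}, entailment for this class is $\models_\bP$.

For the second claim, let $s=p\land p'$ and $\sigma=p\land(p'\lor r)$, so that $s\models\sigma\models p\lor q$. Put
\[
\Phi=(p\lor q\nm s)\land(p\lor q\nnm\bot),\qquad\Psi=(\sigma\nnm\bot).
\]
If a theory satisfies $\Phi$, then with the fact $p\lor q$ it has a consistent extension that contains $\sigma$. An extension remains an extension when one of its members is added to the facts. So the theory satisfies $\Psi$. It now suffices to give a theory satisfying $\Phi$ and a theory violating $\Psi$ that agree on all assertions over $\{p,p'\}$.

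We use Etherington's odd cycle of semi-normal defaults \cite{Eth}. With new atoms $x,a_0,a_1,a_2$ and indices modulo $3$, let
\[
O(\alpha,\varphi)=\Big\{\frac{:\neg\alpha\land x}{x}\Big\}\cup
\Big\{\frac{:\neg x\land\neg\varphi\land\neg a_{i+1}\land a_i}{a_i}\ \Big|\ i=0,1,2\Big\}.
\]
Add these defaults to a prerequisite-free normal theory with consistent facts. Any extension of the result is generated by an old extension $E$ and some of the new atoms. It contains $x$ iff $\alpha\notin E$. If $\alpha\notin E$ or $\varphi\in E$, then the last three defaults are blocked, and $E$ survives, possibly enlarged by $x$. Otherwise $a_i$ would belong to the extension iff $a_{i+1}$ does not, which is impossible. So $O(\alpha,\varphi)$ removes exactly the extensions that contain $\alpha$ but not $\varphi$.

Take $W=\emptyset$ and
\[
D_1=\Big\{\frac{:\neg h}{\neg h},\ \frac{:h\land s}{h\land s}\Big\}\cup O(p\lor q,\,p),\qquad D_2=O(\sigma,s).
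\]
With $D_1$ and the fact $p\lor q$, only the extension generated by $h\land s$ survives, so $\Phi$ holds. With $D_2$ and the fact $\sigma$, there is no extension, so $\Psi$ fails.

Let $\alpha$ be a consistent formula over $\{p,p'\}$. If it entails $p\lor q$, it entails $p$. So for $D_1$ the extension generated by $\alpha\land\neg h$ survives. If it entails $\sigma$, it entails $s$. So for $D_2$ the extension generated by $\alpha$ survives. Hence both relations coincide with classical entailment on the formulae over $\{p,p'\}$, the case of inconsistent $\alpha$ being trivial.
\end{proof}

\section{Summary}

We classified the nondegenerate extensions of $\bP$ that have interpolation for Boolean combinations of assertions. Up to the postulate $\top\nnm\bot$ there are eleven, over propositional logic and over first-order sentences. On exceptional worlds, interpolation leaves only three choices: linear, ranked or unrestricted preference. The number of normal worlds can be bounded by one, by two, or not at all. We applied these results to propositional circumscription with and without priorities, and showed that prerequisite-free semi-normal defaults already destroy interpolation.

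Three questions are left for future work. First, we did not classify the degenerate systems, and we do not know whether finitely many of them have interpolation. Second, one can ask for a similar classification above the cumulative system of \cite{KLM}, where our frames are no longer adequate. Third, in a system without interpolation, such as $\{\mathrm{DR}\}$, some entailments still have interpolants. How hard is it to recognize them?

\end{document}
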